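\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\cO{\mathcal{O}}
\def\eps{\epsilon}
\def\vt{\vartheta}
\def\hth{\hat\theta}
\def\lmax{\lambda_{\max}}
\def\tr{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Implicit bias of deep networks on nonseparable data:\\ the ray ends at the edge of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On partly separable data, linear logistic regression follows a ray whose direction maximizes the margin relative to the weight norm. This paper determines what becomes of that ray for smooth homogeneous networks of depth $L\ge2$, in a setting which includes next-token prediction, under a rank condition on the Jacobian. Gradient flow keeps the ray, but its sharpness diverges. Gradient descent with a constant step size $\eta$, however small, does not keep it. With exponentially small perturbations, it reaches the edge of stability and follows an explicit constrained flow, with any number of eigenvalues at $2/\eta$. Unless the Jacobian degenerates, it stalls at KKT points of a different maximum margin problem, in which the weight norm is replaced by the operator norm of the Jacobian on the nonseparable examples. One input with conflicting labels can make the two methods learn different classifiers.
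\end{abstract}

\section{Introduction}

Training a classifier means minimizing a cross-entropy risk $\cR$ over weights $\theta\in\R^d$, typically with \emph{gradient descent} $\theta_{j+1}:=\theta_j-\eta\nabla\cR(\theta_j)$, which is often idealized as the \emph{gradient flow} $\dot\theta=-\nabla\cR(\theta)$. Data is frequently only partly separable. In a text corpus, for instance, one context is followed by several different tokens, and never by the others. The risk then splits as
\begin{equation}\label{eq:risk}
  \cR(\theta)=\bar\cR+\phi(h(\theta))+\psi(h(\theta),p(\theta)).
\end{equation}
The outputs $h(\theta)\in\R^k$ belong to the nonseparable part, and have a finite optimal value $\bar v$. The outputs $p(\theta)\in\R^n$ are the margins of the separable part, and $\psi$ decays like $\sum_ie^{-p_i}$.

Two cases are understood. For linear models, Ji and Telgarsky \cite{JT18} showed that the iterates follow a ray with offset $\bar v$, whose direction solves
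\begin{equation}\label{eq:N}\tag{N}
  \min\ |\theta|\qquad\text{subject to}\qquad h(\theta)=0,\quad p_i(\theta)\ge1\ \text{ for all }i.
\end{equation}
For deep homogeneous networks on separable data, where $h$ is absent, the limit direction is a KKT point of the same program \cite{LL20,JT20}. In both cases gradient flow and small-step gradient descent have the same bias. It is natural to expect \eqref{eq:N} to govern deep networks on general data too.

This expectation is correct for the flow and false for descent. With $J:=Dh$ and $\|\cdot\|$ the operator norm, descent is governed by
\begin{equation}\label{eq:J}\tag{J}
  \min\ \|J(\theta)\|\qquad\text{subject to}\qquad h(\theta)=0,\quad p_i(\theta)\ge1\ \text{ for all }i.
\end{equation}
Call the model \emph{nondegenerate} if on the feasible set $J$ is onto and $\|J(\theta)\|\ge c|\theta|^{L-1}$ for some $c>0$, where $L$ is the degree of homogeneity.

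\begin{theorem}[Simplification of Theorems \ref{thm:risk}, \ref{thm:flow} and \ref{thm:gd}]\label{thm:main}
Consider a nondegenerate model as in Section \ref{sec:notation}. For each $\gamma>0$ there is $E_0>0$ such that the following holds whenever the flow from $\theta_0$ reaches a point with $\min_ip_i(\theta)\ge\gamma|\theta|^L$ and $\cR(\theta)-\bar\cR\le E_0$.
\begin{enumerate}
\item \textbf{(Gradient flow keeps the ray.)} The offset is recovered, $h(\theta(t))\to\bar v$, and $\theta(t)$ converges in direction to a KKT point of \eqref{eq:N}. Moreover
\[
  \cR(\theta(t))-\bar\cR=\cO\Big(\frac1{t\ln(t)^{2-2/L}}\Big)
  \qquad\text{and}\qquad
  \lmax\big(\nabla^2\cR(\theta(t))\big)=\Omega\big(\ln(t)^{2-2/L}\big).
\]
\item \textbf{(Gradient descent leaves it.)} Fix $A>1$ and $\delta>0$, and set $\eps:=\eta^{L/(2L-2)}$ and $\sigma:=\exp(-\eps^{-A})$. Run gradient descent from $\theta_0$ for $\lfloor1/\sigma\rfloor$ steps, adding a random perturbation of norm at most $\sigma$ to each step. If $\eta$ is small enough, then with probability at least $1-\sigma$ the excess risk never falls below $e^{-C/\eps}$, and all but $e^{C/\eps}$ of the iterates are within angle $\delta$ of a KKT point of \eqref{eq:J} and satisfy
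\[
  \big|\eta\,\lmax(\nabla^2\cR(\theta_j))-2\big|\le\delta
  \qquad\text{and}\qquad
  |h(\theta_j)-\bar v|\le C\eps^2.
\]
\end{enumerate}
\end{theorem}

Program \eqref{eq:J} does not involve $\eta$, so the discrepancy does not shrink with the step size. Section \ref{sec:struct} gives a dataset of five examples on which the flow learns the predictor $(1,2,5)$ and descent learns $(3,1,5)$. The theorem also derives both progressive sharpening and the edge of stability \cite{Cohen21} from the structure of the data.

The full Theorem \ref{thm:gd} does not need nondegeneracy. It describes the path of descent for as long as the normalized Jacobian stays well conditioned. The perturbations serve only to excite unstable modes: Theorem \ref{thm:noray} shows that exact gradient descent also fails to follow a ray. The results are asymptotic in $\eta$, and they require smoothness, so they do not cover the ReLU itself.

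The remaining sections have the following contents.

\paragraph{Problem structure (Section \ref{sec:struct}).} This section derives \eqref{eq:risk}, compares the two programs in examples, and introduces the \emph{edge flow}, which increases the margin subject to stability.

\paragraph{Risk convergence (Section \ref{sec:risk}).} Scaling up the weights no longer decreases the risk, because it moves $h$ away from $\bar v$. Scaling along a level set of $h$ repairs this, and yields a monotone margin.

\paragraph{Parameter convergence (Section \ref{sec:param}).} At the edge the risk is not monotone. The main tool is a corrected squared distance to a slightly shrunken copy of the iterate. It controls every oscillation, with no assumption on eigenvalue gaps or on the signs of higher derivatives.

\paragraph{Related work (Section \ref{sec:related}).} The last section discusses earlier results and the origins of the tools.

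\subsection{Notation}\label{sec:notation}

The maps $h:\R^d\to\R^k$ and $p:\R^d\to\R^n$, with $k,n\ge1$, are $C^3$, semialgebraic, and positively homogeneous of degree $L\ge2$. This allows linear and convolutional layers, products of layers, and the activations $x^r$ and $\max\{0,x\}^r$ with integer $r$ (the latter for $r\ge4$).

The function $\phi\ge0$ is smooth and convex, with unique zero $\bar v$ and $\nabla^2\phi(\bar v)\succ0$. Coordinates on $\R^k$ are chosen so that $\nabla^2\phi(\bar v)=I$; this fixes the norm in \eqref{eq:J}. Lastly,
\[
  \psi(v,p):=\sum_c\pi_c\ln\Big(1+b_c(v)\sum_{i\in I_c}e^{-p_i}\Big),
\]
where the sets $I_c$ partition $\{1,\dots,n\}$, the weights $\pi_c$ are positive, and the functions $b_c$ are smooth and positive. Both $\phi$ and $b_c$ are definable in the real exponential field, which is o-minimal \cite{Wilkie}.

Write
\begin{gather*}
  \rho:=|\theta|,\qquad \hth:=\theta/\rho,\qquad m:=\min_ip_i,\qquad E:=\cR-\bar\cR,\qquad z:=h(\theta)-\bar v,\\
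  K:=JJ^\top,\qquad s(\theta):=\lambda_{\min}(K(\hth)),\qquad \cF:=\{h=0,\ m>0\}.
\end{gather*}
Let $P$ be the orthogonal projection onto $\ker J$. For a fixed matrix $\Sigma$, let $\nabla K[\Sigma]$ be the gradient of $\tr(K\Sigma)$. An initialization $\theta_0$ is \emph{regular} if its flow satisfies
\[
  E\to0,\qquad \liminf m(\hth)>0,\qquad \liminf s(\theta)>0.
\]
Theorem \ref{thm:risk} gives a finite-time criterion for regularity.

Given $A>1$, \emph{perturbed descent} is the iteration
\[
  \theta_{j+1}:=\theta_j-\eta\nabla\cR(\theta_j)+\sigma\xi_j,
  \qquad\eps:=\eta^{L/(2L-2)},\qquad\sigma:=\exp(-\eps^{-A}),
\]
with $\xi_j$ independent and uniform on the unit ball. Given $\kappa,t_*>0$, let $\tau$ be the first $j\ge t_*/\eta$ with $s(\theta_j)<\kappa$, or $T:=\lfloor1/\sigma\rfloor$ if that is smaller. Positive constants $c,C$, and those hidden in $\cO$ and $\asymp$, never depend on $\eta$ or on time.

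\section{Problem structure}\label{sec:struct}

The splitting \eqref{eq:risk} arises in two ways.

\paragraph{Linear predictors.} Suppose the network computes $x\mapsto\ip{w(\theta)}x$, with the logistic loss on any binary data. By \cite[Theorem 2.1]{JT18}, the data splits into a separable part and a remainder spanning a subspace $S$, over which the risk of the remainder has a unique nondegenerate minimum. If both parts are nontrivial, \eqref{eq:risk} holds with $h$ the projection of $w(\theta)$ onto $S$, with $p$ the margins of the separable part, and with $b_c=1$.

\paragraph{Repeated inputs.} Now take any network and any number of classes. Let input $c$ have frequency $\pi_c$, logits $f$, and empirical label distribution $\omega$ with support $Y$. Its loss is
\[
  \Big(\ln\sum_{l\in Y}e^{f_l}-\sum_{l\in Y}\omega_lf_l\Big)+\ln\Big(1+\frac{\sum_{l\notin Y}e^{f_l}}{\sum_{l\in Y}e^{f_l}}\Big).
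\]
Fix $l_0\in Y$. Collect the differences $f_l-f_{l_0}$ for $l\in Y\setminus\{l_0\}$ into $h$, and the differences $f_{l_0}-f_l$ for $l\notin Y$ into $p$. This gives \eqref{eq:risk}, with $\bar\cR$ the empirical conditional entropy.

\paragraph{The general case.} Set $a:=-\nabla_p\psi$, $\alpha:=|a|_1$, and $\nu:=\nabla\phi+\nabla_v\psi$. When $|z|\le1$, $m\ge0$ and $\rho\ge1$, the definitions give
\begin{gather}
  \phi\asymp|z|^2,\quad|\nabla\phi|\asymp|z|,\quad\nu=\nabla\phi+\cO(\alpha),\quad a_i\asymp e^{-p_i},\quad\alpha\asymp\psi\asymp e^{-m},\quad\alpha\ge\psi-C\psi^2,\label{eq:basic}\\
  \nabla\cR=J^\top\nu-Dp^\top a,\qquad
  \nabla^2\cR=J^\top(\nabla^2\phi)J+\cO\big(\rho^{L-2}|\nu|+\rho^{2L-2}\alpha\big).\label{eq:hess}
\end{gather}
The first term of the Hessian is of order $\rho^{2L-2}$. It is absent on separable data and bounded for linear models. Here the separable part drives $\rho$ up, and the nonseparable part turns that growth into curvature.

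Let $\cS$ consist of the points of $\cF$ with $0\prec K\preceq2I$. Call $(q,\Sigma)$ \emph{admissible} at $y\in\cS$ if
\[
  q\in\R^n_{\ge0},\quad q_i(p_i(y)-m(y))=0\ \ \forall i,\quad
  \Sigma\succeq0,\quad(2I-K(y))\Sigma=0,\quad|q|_1+\tr\Sigma=1.
\]
A solution of the \emph{edge flow} is a Lipschitz curve in $\cS$ which satisfies, almost everywhere and with measurable admissible $(q,\Sigma)$,
\begin{equation}\label{eq:edge}
  \dot y=V(y,q,\Sigma):=P\big(Dp^\top q-\nabla K[\Sigma]\big).
\end{equation}
This is projected ascent of $m$ over $\cS$, and the normalization of $(q,\Sigma)$ only selects a clock.

Let $\cE\subseteq\cS$ be the set where $V=0$ for some admissible pair. On $\cF$, Euler's identity gives $Py=y$, so
\begin{equation}\label{eq:euler}
  \ip{PDp^\top q}y=Lm|q|_1,\qquad\ip{P\nabla K[\Sigma]}y=(4L-4)\tr\Sigma.
\end{equation}
Thus $V=0$ forces both $q$ and $\Sigma$ to be nonzero. Consequently $\cE$ is the set of KKT points of \eqref{eq:J} at which $J$ is onto, rescaled so that $\|J\|^2=2$.

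\paragraph{Five examples.} Let $w(\theta)=(\theta_1^2,\theta_2^2,\theta_3^2)$. The input $(1,2,-1)$ appears with both labels, and $(1,0,0)$, $(0,1,0)$ and $(1/5,2/5,0)$ are positive. The constraints are $w_1,w_2\ge1$ and $w_3=w_1+2w_2\ge5$, and under them
\[
  |\theta|^2=2w_1+3w_2,\qquad\|J\|^2\propto w_1+4w_2+w_3=2w_1+6w_2.
\]
The model is nondegenerate. No feasible coordinate vanishes, so KKT points correspond to optima of these two linear programs. The unique optimum is $w=(1,2,5)$ for \eqref{eq:N} and $w=(3,1,5)$ for \eqref{eq:J}. They give opposite labels to $(1,-1,0)$.

\paragraph{Diagonal networks.} Let $w=\theta_+^{\odot L}-\theta_-^{\odot L}$ with $L$ even, and $h=Mw$, where any $k$ columns of $M$ are independent. A feasible $w$ has more than $k$ nonzero entries and no column of $M$ vanishes, so the model is nondegenerate. Program \eqref{eq:N} minimizes $\sum_i|w_i|^{2/L}$. If $S$ is spanned by a single $\pm1$ vector, program \eqref{eq:J} minimizes $\sum_i|w_i|^{2-2/L}$. Depth pushes the first exponent toward $0$ and the second toward $2$.

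\paragraph{Fully connected linear networks.} For $w^\top=W_L\cdots W_1$, the map $J$ is onto on $\cF$. Scaling the restriction of $W_1$ to $S^\perp$ increases all margins and changes neither $h$ nor $K$, so $\cE=\emptyset$. Theorem \ref{thm:gd} then says that $s$ falls below any fixed $\kappa$ within $e^{C/\eps}$ steps. Since $K\succeq c|W_L\cdots W_2|^2I$, the upper layers become negligible in the sense that $|W_L\cdots W_2|/\rho^{L-1}$ becomes small.

\medskip
The properties of the edge flow needed later are as follows.

\begin{lemma}\label{lem:edge}
Solutions of \eqref{eq:edge} satisfy $\dot m\ge|\dot y|^2$ almost everywhere, and are determined by their initial point up to reparametrization. Their speed is bounded below on each compact subset of $\cS\setminus\cE$. The set $m(\cE)$ is finite.
\end{lemma}

\section{Risk convergence}\label{sec:risk}

\begin{theorem}\label{thm:risk}
\begin{enumerate}
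\item \textbf{(Criterion.)} Suppose $J$ is onto on $\cF$. For each $\gamma>0$ there is $E_0>0$ such that $\theta_0$ is regular once its flow reaches a point with $m(\hth)\ge4\gamma$ and $E\le E_0$.
\item \textbf{(Rates.)} From any regular $\theta_0$, the flow satisfies $h\to\bar v$, $E=\cO(1/(t\ln(t)^{2-2/L}))$, and $\lmax(\nabla^2\cR)=\Omega(\ln(t)^{2-2/L})$.
\end{enumerate}
\end{theorem}

If $\cF\ne\emptyset$, the criterion holds on a nonempty open set. Indeed, for $y\in\cF$ and large $\rho$, the implicit function theorem gives a point with $h=\bar v$ within $\cO(\rho^{1-L})$ of $\rho y$.

The theorem rests on one gradient inequality.

\begin{lemma}\label{lem:key}
Given $\gamma,\kappa>0$, there are $E_0,C_1,C$ with the following properties. Set $U:=\ln(1/E)-C_1$ and $\Gamma:=U/\rho^L$. If $E\le E_0$, then $1\le U\le m\le C\rho^L$. If also $m(\hth)\ge\gamma$ and $s(\theta)\ge\kappa$, then
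\[
  \alpha+|\nu|+|z|\le C\rho^{1-L}|\nabla\cR|
  \qquad\text{and}\qquad
  \rho|\nabla\cR|\ge LEU.
\]
\end{lemma}
\begin{proof}
Put $u:=\ln(1/E)$. Small $E$ forces small $|z|$ and $m\ge u-C$, hence large $\rho$. Since $J\theta=Lh=\cO(1)$ and $s\ge\kappa$, we have $|P\theta-\theta|\le C\rho^{1-L}$. Therefore $\ip{\nabla p_i}{P\theta}\ge Lm-C$, and
\begin{equation}\label{eq:test}
  \rho|\nabla\cR|\ge\ip{-\nabla\cR}{P\theta}\ge\alpha(Lm-C).
\end{equation}
As $m\ge\gamma\rho^L$, this bounds $\alpha$. Then $|J^\top\nu|\le|\nabla\cR|+C\rho^{L-1}\alpha$ bounds $|\nu|$, and \eqref{eq:basic} bounds $|z|$.

By \eqref{eq:basic}, \eqref{eq:test} and $\psi u\le1$, we have $L\psi(u-C)\le\rho|\nabla\cR|$. Also
\[
  L\phi u\le C\sqrt E\,|z|\rho^L\le C\sqrt E\,\rho|\nabla\cR|.
\]
Adding gives $LE(u-C)\le(1+C\sqrt E)\rho|\nabla\cR|$. Since $u\sqrt E$ is bounded, the claims follow by taking $C_1$ large and then $E_0$ small.
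\end{proof}

Along the flow $\dot U=|\nabla\cR||\dot\theta|/E$. Wherever Lemma \ref{lem:key} applies, it follows that
\begin{equation}\label{eq:mono}
  \frac d{dt}\ln\Gamma\ge L\,\frac{|\dot\theta|-\dot\rho}\rho\ge0.
\end{equation}
Thus $\Gamma$ plays the role of the smoothed margin of Lyu and Li \cite{LL20}. The appendix deduces Theorem \ref{thm:risk}, along with a discrete version which lasts until the sharpness is of order $1/\eta$.

\begin{lemma}\label{lem:stable}
Let $\theta_0$ be regular, with $0<4\gamma<\liminf m(\hth)$ and $0<\kappa<\liminf s$ along its flow. Fix $t_*$ large and $\mu>0$ small. For perturbed descent, let $j_1$ be the first $j\ge t_*/\eta$ with $U\ge\mu/\eps$, or $\tau$ if that is smaller. For small $\eta$, we have $j_1\le e^{C/\eps}$, and over $t_*/\eta\le j\le j_1$ the risk decreases and
\[
  \Gamma\ge\gamma,\qquad U\le2\mu/\eps,\qquad\eta\|J\|^2\le1,\qquad\eta\lmax(\nabla^2\cR)\le1.
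\]
\end{lemma}

\section{Parameter convergence}\label{sec:param}

The first two results contrast the flow with exact gradient descent. Their short proofs are in the appendix.

\begin{theorem}\label{thm:flow}
From any regular $\theta_0$, the flow converges in direction to a KKT point of \eqref{eq:N}.
\end{theorem}

\begin{theorem}\label{thm:noray}
For all but countably many $\eta>0$, the following set is Lebesgue null: the initializations from which unperturbed gradient descent satisfies $E(\theta_j)\to0$ and converges in direction to a point where $m>0$ and $J$ is onto.
\end{theorem}

The main result says what descent does instead. It is stated for the rescaled iterates $\vt_j:=\eps^{1/L}\theta_j$, which satisfy $K(\vt_j)=\eta K(\theta_j)$.

\begin{theorem}\label{thm:gd}
Let $\theta_0$ be regular. For every small enough $\kappa>0$ there are $t_*,C$ such that, for any $A>1$ and $\delta,\Theta>0$ and all small enough $\eta$, perturbed descent has the following properties with probability at least $1-\sigma$.
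\begin{enumerate}
\item \textbf{(Self-stabilization.)} For all $j\le\tau$,
\[
  \eta\lmax(\nabla^2\cR(\theta_j))\le2+C\eps^2\qquad\text{and}\qquad E(\theta_j)\ge e^{-C/\eps}.
\]
With $j_1$ as in Lemma \ref{lem:stable}, $|z_j|\le C\eps^2$ for $j_1\le j<\tau$.
\item \textbf{(Path.)} There are times $t_{j_1}<\dots<t_\tau$, with gaps in $[e^{-C/\eps},\eps]$, such that on every subinterval of $[t_{j_1},t_\tau]$ of length $\Theta$, some solution $y$ of the edge flow satisfies $|\vt_j-y(t_j)|\le\delta$.
\item \textbf{(Implicit bias.)} At most $e^{C/\eps}$ indices $j\le\tau$ have $\operatorname{dist}(\vt_j,\cE)>\delta$.
\end{enumerate}
If the model is nondegenerate, then moreover $\tau=T$.
\end{theorem}

The rest of the section proves this. Before time $t_*/\eta$ the iterates stay in a bounded set, so Lemma \ref{lem:stable} handles all $j\le j_1$. Assume therefore $j_1<\tau$. Then
\begin{equation}\label{eq:handoff}
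  m(\vt_{j_1})\ge\mu,\qquad K(\vt_{j_1})\preceq I,\qquad|z_{j_1}|\le e^{-c/\eps}.
\end{equation}
Let $\tau'$ be the first $j\ge j_1$ with $m(\vt_j)<\mu/2$, or $\tau$ if that is smaller. It will turn out that $\tau'=\tau$.

\subsection{One step near the edge}

The set
\[
  X:=\{\vt\ :\ m(\vt)\ge\mu/2,\ \ s(\vt)\ge\kappa,\ \ K(\vt)\preceq3I\}
\]
is compact. All estimates below concern points $\vt$ of a fixed small neighborhood of $X$ with $|z|\le1$, where now $z=h(\vt)/\eps-\bar v$. There $e^{-C/\eps}\le\alpha\le e^{-c/\eps}$, and so the perturbation is at most $\eps^2\alpha$. By \eqref{eq:hess},
\begin{align}
  \vt^+&=\vt-\eps J(\vt)^\top\nu+\eps Dp(\vt)^\top a+\cO(\eps^2\alpha),\label{eq:step}\\
  \eta\nabla^2\cR(\theta)&=J(\vt)^\top J(\vt)+\cO(|z|+\alpha),\label{eq:hess2}
\end{align}
where the superscript $+$ denotes the next iterate. Write $\Delta$ for the change over one step.

Let $\Pi$ be the nearest point projection onto the level set $\{h=\eps\bar v\}$. Since $J$ is uniformly onto, $\Pi$ is $C^2$ near these points, with bounds independent of $\eps$, and $D\Pi=P$ on the level set. Define
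\[
  y:=\Pi(\vt),\qquad e:=(2I-K(y))z.
\]
The vector $e$ measures how far $z$ is from the eigenspace at the edge. From here on, $J$, $K$, $P$ and $Dp$ are evaluated at $y$ unless an argument is shown.

\begin{lemma}\label{lem:step}
We have $|\vt-y|=\cO(\eps|z|)$ and
\begin{align}
  \Delta y&=P\Big(\eps Dp^\top a-\frac{\eps^2}4\nabla K[zz^\top]\Big)+\cO\big(\eps^2(|z||e|+|z|^3+\alpha)\big),\label{eq:y}\\
  z^+&=-z+e+Q_y(z)+\cO(|z|^3+\alpha),\label{eq:z}
\end{align}
where $Q_y$ is a homogeneous quadratic map whose coefficients are bounded and Lipschitz in $y$, uniformly in $\eps$.
\end{lemma}

The proof is a Taylor expansion, given in the appendix. The term $\nabla K[zz^\top]$ is the self-stabilizing force identified by Damian, Nichani and Lee \cite{DNL23}. With several unstable directions it need not decrease the top eigenvalue. The next lemma shows that it does decrease a corrected distance to any nearby strictly stable point.

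\begin{lemma}\label{lem:lyap}
We have
\begin{equation}\label{eq:diss}
  \Delta\ip ze\le-c|e|^2+C(|z|^4+\alpha).
\end{equation}
Moreover, there are constants $B,c_0>0$ as follows. Let $o$ satisfy $h(o)=\eps\bar v$ and $K(o)\preceq2I$, and set
\[
  D:=|y-o|,\qquad W:=D^2+\frac{\eps^2}4\Big(|z|^2-\ip z{Q_y(z)}+B\ip ze\Big).
\]
If $D,|z|\le c_0$, then $W\asymp D^2+\eps^2|z|^2$ and
\[
  \Delta W\le-\frac{\eps^2}2z^\top(2I-K(o))z+C\eps^2(D^2+|z|^2)|z|^2+C\alpha.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:step}, $z^+=(I-K)z+\cO(|z|^2+\alpha)$ and $\Delta K=\cO(|z|^2+\alpha)$. Since $(I-K)^2=I-K(2I-K)$,
\[
  \Delta\ip ze=-e^\top Ke+\cO(|e||z|^2+|z|^4+\alpha).
\]
This gives \eqref{eq:diss}, because $K\succeq cI$.

Put $G:=\ip z{Q_y(z)}$ and $N:=|e|^2+|z|^4+\alpha$. Squaring \eqref{eq:z} gives $\Delta|z|^2=-2\ip ze-2G+\cO(N)$. The cubic form $G$ is odd and $z^++z=\cO(|e|+|z|^2+\alpha)$, so $G^+=-G+\cO(N)$. The cubic terms therefore cancel:
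\begin{equation}\label{eq:fast}
  \Delta(|z|^2-G)=-2\ip ze+\cO(N).
\end{equation}

Both $y$ and $o$ lie on the level set, so $P(y-o)=y-o+\cO(D^2)$. Hence
\begin{align*}
  \ip{P\nabla K[zz^\top]}{y-o}&=z^\top(K-K(o))z+\cO(D^2|z|^2)\\
  &=z^\top(2I-K(o))z-\ip ze+\cO(D^2|z|^2).
\end{align*}
Inserting this in \eqref{eq:y}, and using $D|z||e|+D|z|^3\le D^2|z|^2+N$,
\[
  \Delta D^2=-\frac{\eps^2}2z^\top(2I-K(o))z+\frac{\eps^2}2\ip ze+\cO\big(\eps^2(D^2|z|^2+N)+\alpha\big).
\]
Adding $\eps^2/4$ times \eqref{eq:fast} cancels the term $\ip ze$. Adding $B\eps^2/4$ times \eqref{eq:diss}, with $B$ large, absorbs the terms $|e|^2$. This proves the bound on $\Delta W$.

Finally, $K\preceq(2+CD)I$ gives $\ip ze\ge-CD|z|^2$, and so $W\asymp D^2+\eps^2|z|^2$ once $c_0$ is small.
\end{proof}

\subsection{Staying at the edge}

Set $r:=\eps^3$ and $H:=\lceil\eps^{-A-4}\rceil$. Randomness enters only through the next lemma, which adapts the coupling argument of Jin et al.\ \cite{Jin17}. The remainder of the section works on its event.

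\begin{lemma}\label{lem:escape}
With probability at least $1-\sigma$, there is no $j\le T$ such that $\vt_j\in X$, $|z_j|\le1$, $\lmax(K(y_j))>2+r$, and $\vt_{j+1},\dots,\vt_{j+H}$ all lie within $\eps r^{3/2}$ of $y_j$.
\end{lemma}

\begin{lemma}\label{lem:trap}
For $j_1\le j\le\tau'$, we have $|z_j|\le C\eps^2$ and $K(\vt_j)\preceq(2+Cr)I$. In particular $\vt_j\in X$ for $j_1\le j<\tau'$.
\end{lemma}
\begin{proof}
Call $i$ \emph{calm} if $|z_i|\le r$ and $K(y_i)\preceq(2+r)I$. By \eqref{eq:handoff}, $j_1$ is calm. It suffices to prove the bounds from a calm $i<\tau'$ until the next calm index or $\tau'$, with constants independent of $i$.

Take $o:=\Pi\big(y_i-\frac r{L-1}Py_i\big)$. Since $Jy_i=L\eps\bar v$, we have $Py_i=y_i+\cO(\eps)$, and so $o=(1-\frac r{L-1})y_i+\cO(\eps r)$. By homogeneity,
\[
  \lmax(K(o))\le(1-2r)(2+r)+\cO(\eps r)\le2-r.
\]
Also $W_i\le C_2r^2$ for a constant $C_2$.

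Suppose $W_j\le2C_2r^2$ and $D_j,|z_j|\le c_0$. Then $D_j=\cO(r)$ and $|z_j|=\cO(\eps^2)$, which give the claimed bounds at $j$. If $j<\tau'$, Lemma \ref{lem:step} keeps $D_{j+1},|z_{j+1}|\le c_0$. Furthermore $D_j^2+|z_j|^2=\cO(\eps^4)=o(r)$, so Lemma \ref{lem:lyap} yields
\[
  W_{j+1}\le W_j-\frac{\eps^2r}4|z_j|^2+e^{-c/\eps}.
\]
Unless $\tau'$ intervenes, this induction continues through $\lceil r^{-4}\rceil$ consecutive blocks of $H+1$ indices after $i$, since their total length is polynomial in $1/\eps$. Over these blocks, $\sum|z_j|^2\le Cr/\eps^2\le1$.

Some block therefore has $\sum|z_j|^2\le r^4$. Let $l$ be its first index. By Lemma \ref{lem:step}, its iterates lie within $\cO(\eps r^2)$ of $y_l$. Lemma \ref{lem:escape} now forces $K(y_l)\preceq(2+r)I$, so $l$ is calm.
\end{proof}

\subsection{The limiting path}

Define the clock and the multipliers by $t_{j_1}:=0$ and
\[
  d_j:=t_{j+1}-t_j:=\eps\alpha_j+\frac{\eps^2|z_j|^2}4,\qquad
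  q_j:=\frac{\eps a_j}{d_j},\qquad\Sigma_j:=\frac{\eps^2z_jz_j^\top}{4d_j},
\]
where $a_j$ is the vector $a$ at step $j$. Then $e^{-C/\eps}\le d_j\le\eps$ and $|q_j|_1+\tr\Sigma_j=1$. By \eqref{eq:y}, the linear interpolation of the points $(t_j,y_j)$ is $C$-Lipschitz.

\begin{lemma}\label{lem:track}
Fix $\Theta>0$. On every subinterval of $[0,t_{\tau'}]$ of length $\Theta$, the interpolation is within $o(1)$ of a solution of the edge flow lying in $X$, uniformly as $\eta\to0$.
\end{lemma}
\begin{proof}
By \eqref{eq:y} and Lemma \ref{lem:trap},
\[
  \Delta y_j=d_jV(y_j,q_j,\Sigma_j)+\cO(\eps^2|z_j||e_j|+\eps d_j).
\]
Summing \eqref{eq:diss} over the interval gives
\begin{equation}\label{eq:compl}
  4\sum_jd_j\tr\big((2I-K(y_j))^2\Sigma_j\big)=\eps^2\sum_j|e_j|^2=\cO(\eps).
\end{equation}
Since $\eps^2\sum_j|z_j|^2=\cO(1)$, Cauchy--Schwarz shows that the errors in $\Delta y_j$ sum to $\cO(\sqrt\eps)$. By \eqref{eq:basic}, the $i$th entry of $q_j$ is $\cO(e^{-(p_i-m)(\vt_j)/\eps})$. Therefore
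\begin{equation}\label{eq:compl2}
  \sum_i(q_j)_i\,(p_i-m)(y_j)=\cO(\eps).
\end{equation}

Suppose the claim fails along a sequence of intervals with $\eta\to0$, and translate them to $[0,\Theta]$. Along a subsequence, the interpolations converge uniformly, and the step functions $q,\Sigma$ converge weakly-$*$ in $L^\infty$. The limit curve lies in $X\cap\cS$ by Lemma \ref{lem:trap}. It satisfies \eqref{eq:edge}, because $V$ is continuous in $y$ and linear in $(q,\Sigma)$. Positivity and normalization pass to the limit, and \eqref{eq:compl} and \eqref{eq:compl2} give the two complementarity conditions almost everywhere. So the limit solves the edge flow, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
Cut $[0,t_{\tau'}]$ into windows of a fixed length and one shorter remainder. Choose the length so small that, within a window, $y$ moves by at most $\delta/4$ and $m(y)$ by at most $\mu/8$.

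\emph{Noncritical levels are never lost.} Let $\ell\notin m(\cE)$, and pick $b>0$ with $[\ell-b,\ell+2b]\cap m(\cE)=\emptyset$. By Lemma \ref{lem:edge}, no solution decreases $m$, and a solution in $X$ starting with $m\in[\ell-b,\ell+b]$ gains a fixed positive amount over a window. By Lemma \ref{lem:track}, for small $\eta$, a window of the iteration which begins with $m(y)\ge\ell$ therefore also ends with $m(y)\ge\ell$.

Apply this with a level $\ell\in(3\mu/4,7\mu/8)$. It gives $m(y)\ge5\mu/8$ on all of $[0,t_{\tau'}]$, so $\tau'=\tau$. Part 1 now follows from Lemma \ref{lem:trap}, \eqref{eq:hess2} and $E\ge c\alpha$. Part 2 is Lemma \ref{lem:track}.

\emph{Few windows are far from $\cE$.} Suppose a window contains an iterate farther than $\delta$ from $\cE$. The approximating solution stays at distance at least $\delta/2$ from $\cE$. By Lemma \ref{lem:edge}, the window increases $m(y)$ by at least some $b'>0$ independent of $\eta$. Choose finitely many levels outside $m(\cE)$, spaced less than $b'$ apart and spanning the range of $m$ near $X$. Every such window crosses a level upward, and each level is crossed upward at most once. So the number of these windows is bounded independently of $\eta$. Each window, and the remainder, contains at most $e^{C/\eps}$ iterates. Together with $j_1\le e^{C/\eps}$, this proves part 3.

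\emph{Nondegenerate models.} Since $J$ is onto on $\cF$, compactness gives $\kappa_1>0$ with $s\ge2\kappa_1$ whenever $m(\hth)\ge\gamma$ and $E$ is small. Choose $t_*,\mu$ in Lemma \ref{lem:stable} for $\kappa_1$. These choices work for all $\kappa\le\kappa_1$, and give $j_1<\tau$. By nondegeneracy, $\{h=0,\ m\ge\mu/2,\ K\preceq3I\}$ is compact, so $s\ge2\kappa$ on it for small $\kappa$. By Lemma \ref{lem:trap}, $\vt_\tau$ is within $o(1)$ of this set. Hence $s(\theta_\tau)>\kappa$, which means $\tau=T$.
\end{proof}

Part 2 of Theorem \ref{thm:main} follows after shrinking $\delta$, using \eqref{eq:hess2} and the fact that $\|J\|^2=2$ on $\cE$.

\section{Related work}\label{sec:related}

The starting point is the decomposition and the ray of Ji and Telgarsky \cite{JT18}, which extend the separable analysis of Soudry et al.\ \cite{Soudry}. Thrampoulidis \cite{Thr24} found the same structure in next-token prediction with linear models. For deep networks, margin maximization and directional convergence were proved under separability \cite{LL20,JT20}, and later for some nonhomogeneous models \cite{Cai25}. Section \ref{sec:risk} and the KKT argument in Theorem \ref{thm:flow} adapt the method of \cite{LL20}. The existence of the limit direction in Theorem \ref{thm:flow} is a special case of the theorem of Do, Jentzen and Kuckuck \cite{DJK26}, which is used nowhere else.

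The edge of stability was documented by Cohen et al.\ \cite{Cohen21}. Damian, Nichani and Lee \cite{DNL23} explained it by self-stabilization and introduced the sharpness-constrained trajectory. Their analysis has one unstable eigenvalue, and assumes progressive sharpening and further conditions along the path. The central flow of Cohen et al.\ \cite{Cohen25} handles several eigenvalues through a semidefinite complementarity condition, and is derived by informal time averaging. The form of \eqref{eq:edge} is due to these works. What is added here is a proof that it is the limit of the iterates in this setting, from a fixed initialization and with any multiplicity, and the identification of \eqref{eq:J} as the resulting bias.

The closest rigorous analyses are those of Arora, Li and Panigrahi \cite{ALP22} for normalized gradient descent, and of Lyu, Li and Arora \cite{LLA22} for scale-invariant losses with weight decay. Both derive sharpness-reducing flows along a manifold of minimizers, assuming a simple top eigenvalue, and the former also adds tiny perturbations. Nguyen et al.\ \cite{Nguyen26} study the edge of stability for a minimal ReLU classifier on data which is not linearly separable. Nacson et al.\ \cite{Nacson22} relate the step size to the bias of diagonal networks in regression, through the stability of minima.

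The passage from Lemma \ref{lem:track} to stationary points follows the usual Lyapunov argument for perturbed differential inclusions \cite{BHS05}. Measuring progress by the distance to a well-chosen comparator, as in Lemma \ref{lem:lyap}, is the device behind the risk bound of \cite{JT18}.

\appendix

\section{Omitted proofs from Section \ref{sec:struct}}

\begin{proof}[Proof of Lemma \ref{lem:edge}]
Let $y$ be any Lipschitz curve in $\cS$. Fix a time at which $y$ and $m(y)$ are differentiable, and a pair $(q,\Sigma)$ admissible there. Along the curve, the functions $\sum_iq_i(p_i-m)$ and $\tr((2I-K)\Sigma)$ are nonnegative and vanish at this time, so their derivatives vanish. As $P\dot y=\dot y$,
\begin{equation}\label{eq:orth}
  \ip{\dot y}{P\nabla K[\Sigma]}=0,\qquad\ip{\dot y}{V(y,q,\Sigma)}=|q|_1\dot m.
\end{equation}
For a solution, the first identity gives $|P\nabla K[\Sigma]|\le|Dp^\top q|$. By \eqref{eq:euler}, $\tr\Sigma\le C|q|_1$ locally, so $|q|_1$ is locally bounded below. The second identity then gives $\dot m=|\dot y|^2/|q|_1\ge|\dot y|^2$.

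For uniqueness, reparametrize two solutions $y,y'$ so that $|q|_1=1$; the multipliers stay locally bounded. With $D:=|y-y'|$, Taylor expansion and complementarity give
\begin{align*}
  \ip{\dot y}{y-y'}&=\sum_iq_i\big(p_i(y)-p_i(y')\big)-\tr\big((K(y)-K(y'))\Sigma\big)+\cO(D^2)\\
  &\le m(y)-m(y')+\cO(D^2).
\end{align*}
Adding the symmetric inequality yields $\frac d{dt}D^2\le CD^2$, and Gr\"onwall's lemma applies.

Over a compact subset of $\cS\setminus\cE$, the admissible triples form a compact set on which $V$ is continuous and nonzero. This bounds the speed below.

Finally, $\cE$ is semialgebraic, hence a finite union of connected $C^1$ manifolds \cite{vdD}. Along a $C^1$ curve in $\cE$, apply \eqref{eq:orth} with a pair for which $V=0$. Since $q\ne0$, it gives $\dot m=0$ almost everywhere. So $m$ is constant on each manifold.
\end{proof}

\section{Omitted proofs from Section \ref{sec:risk}}

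\begin{proof}[Proof of Theorem \ref{thm:risk}]
The flow exists for all time because $\cR$ is bounded below. For part 1, small $E$ makes $h(\hth)=\cO(\rho^{-L})$ small. Compactness then gives $\kappa$ such that $s\ge\kappa$ whenever $m(\hth)\ge\gamma$ and $E$ is small. For part 2, take $4\gamma$ and $\kappa$ below the two limits inferior, and start at a late time. In both cases the flow starts with $m(\hth)\ge4\gamma$ and $E\le E_0$, and Lemma \ref{lem:key} applies as long as $m(\hth)\ge\gamma$. Shrinking $E_0$ makes $\rho$ as large as desired.

While $\phi\ge\psi$, Lemma \ref{lem:key} gives $|\nabla\cR|\ge c|z|\ge c\sqrt E$. So $E$ decays exponentially, and $-\frac d{dt}\sqrt E\ge c|\dot\theta|$. During this initial period the flow travels at most $C\sqrt{E_0}\le1$, which keeps $m(\hth)\ge3\gamma$. Since $E$ is bounded away from zero on bounded sets, a time with $\phi\le\psi$ arrives. At that time $U\ge m-C$, so $\Gamma>2\gamma$. By \eqref{eq:mono} and $m(\hth)\ge\Gamma$, the inequality $\Gamma>2\gamma$ persists forever.

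From then on $\rho^L\asymp U$, and
\[
  \dot U=|\nabla\cR|^2/E\ge L^2EU^2/\rho^2\ge ce^{-U}U^{2-2/L}.
\]
Integrating gives $e^U\ge ct\ln(t)^{2-2/L}$ for large $t$. This proves regularity, the risk bound, and $h\to\bar v$. By \eqref{eq:hess}, eventually $\lmax(\nabla^2\cR)\ge c\rho^{2L-2}\ge cU^{2-2/L}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
By the preceding proof, $\Gamma(\theta(t_*))>2\gamma$ for large $t_*$. Let $j_0:=\lceil t_*/\eta\rceil$. As $\sigma/\eta\to0$, convergence of Euler's method gives $\theta_{j_0}\to\theta(t_*)$, uniformly over the perturbations. So $\Gamma_{j_0}\ge2\gamma$, and $U_{j_0}$ is as large as desired.

Suppose $j_0\le j<j_1$, $\Gamma_j\ge\gamma$ and $U_j\ge U_{j_0}$. Put $b:=2-2/L$ and $\beta:=(\eps U)^b\le\mu^b$. Since $\eta=\eps^b$, we have $\eta\le\beta$ and $\eta\rho^{2L-2}\le C\beta$. By Lemma \ref{lem:key}, $\eta|\nabla\cR|\ge c\eta E\ge e^{-C/\eps}$, so the perturbation is at most $\eta$ times the gradient step.

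As $|\nabla\cR|\le C\rho^{L-1}\sqrt E$, the step changes $h$ and $p$ by $\cO(\beta\sqrt E)$. By \eqref{eq:hess}, the Hessian is $\cO(\rho^{2L-2})$ along it. Therefore
\[
  E-E^+=(1+\cO(\beta))\,\eta|\nabla\cR|^2=(1+\cO(\beta))\,|\nabla\cR||\Delta\theta|.
\]
For small $\mu$ this is at most $C\beta E\le E/2$, and it follows that $e^{-C/\eps}\le\Delta U\le1$. Lemma \ref{lem:key} also gives
\[
  \Delta U\ge\frac{E-E^+}E\ge(1-C\beta)\,LU\,\frac{|\Delta\theta|}\rho.
\]
Thus $L\,\Delta\ln\rho\le(1+C\beta)\Delta U/U$, whereas $\Delta\ln U\ge\Delta U/U-\Delta U/U^2$. Summing from $j_0$,
\[
  \ln\frac{\Gamma_{j+1}}{\Gamma_{j_0}}
  \ge-\sum_{i=j_0}^j\Delta U_i\big(U_i^{-2}+C\eps^bU_i^{b-1}\big)
  \ge-\frac C{U_{j_0}}-C\mu^b\ge-\ln2
\]
for large $t_*$ and small $\mu$. This closes the induction.

The bounds on $\Delta U$ give $j_1\le e^{C/\eps}$ and $U\le2\mu/\eps$. The last two claims follow from $\eta\rho^{2L-2}\le C(2\mu)^b$.
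\end{proof}

\section{Omitted proofs from Section \ref{sec:param}}

\subsection{Gradient flow and exact gradient descent}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
By \cite[Theorem 1.1]{DJK26}, if a gradient trajectory of a $C^1$ function definable in an o-minimal structure tends to infinity, then it converges in direction. So $\hth\to\bar\theta$. By regularity, $\bar\theta\in\cF$ and $J(\bar\theta)$ is onto.

Since $\Gamma$ is bounded, \eqref{eq:mono} gives $\int^\infty(|\dot\theta|-\dot\rho)/\rho<\infty$, while $\int^\infty|\dot\theta|/\rho=\infty$. Hence $\dot\theta/|\dot\theta|-\hth\to0$ along a sequence of times tending to infinity. Write
\[
  \frac{\dot\theta}{|\dot\theta|}=Dp(\hth)^\top q-J(\hth)^\top\zeta,\qquad(q,\zeta):=\frac{\rho^{L-1}(a,\nu)}{|\nabla\cR|}.
\]
These multipliers are bounded by Lemma \ref{lem:key}. If $p_i(\bar\theta)>m(\bar\theta)$, then $a_i/\alpha\to0$, and so $q_i\to0$. A convergent subsequence gives $\bar\theta=Dp(\bar\theta)^\top q-J(\bar\theta)^\top\zeta$, with $q\ge0$ supported on the smallest margins. After rescaling, these are the KKT conditions of \eqref{eq:N}.
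\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noray}]
Let $F(\theta):=\theta-\eta\nabla\cR(\theta)$. Each $\theta$ satisfies $\det DF(\theta)=0$ for at most $d$ values of $\eta$. So the set $\{\det DF=0\}$ is null for all but countably many $\eta$. Fix such an $\eta$. Then $F$ maps compact sets of positive volume to sets of positive volume.

Consider a trajectory as in the statement. It has $\rho\to\infty$ and $\alpha\le Ce^{-c\rho^L}$. Hence
\[
  \theta_{j+1}/\rho_j=\hth_j-g_j+o(1),\qquad g_j:=\eta\rho_j^{L-2}J(\hth_j)^\top\nu_j.
\]
Since $J(\hth_j)\hth_j=Lh(\hth_j)\to0$ and $J(\hth_j)$ is uniformly onto, $\ip{g_j}{\hth_j}=o(|g_j|)$. Convergence in direction therefore forces $g_j\to0$. This gives $\rho_j=e^{o(j)}$ and $\rho_j^{L-2}|\nu_j|\to0$. By \eqref{eq:hess}, $k$ eigenvalues of the Hessian tend to infinity and the others tend to zero. Thus $|\det DF(\theta_j)|\to\infty$.

By uniform finiteness in o-minimal structures \cite{vdD}, there is $N$ such that every point has at most $N$ preimages at which $DF$ is invertible. Suppose the set in the statement, which is Borel, has positive volume. Then there are $j_0$ and a compact subset $Z$ of positive volume on which
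\[
  |\det DF(\theta_j)|\ge2N\quad\text{and}\quad\rho_j\le2^{j/(2d)}\qquad\text{for all }j\ge j_0.
\]
The set $F^{j_0}(Z)$ has positive volume, and by the area formula its volume at least doubles with each further step. But $F^j(Z)$ lies in a ball of volume $\cO(2^{j/2})$, a contradiction.
\end{proof}

\subsection{Estimates at the edge}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $\vt=y+J^\top\omega$. Since $J$ is uniformly onto and $h(\vt)-h(y)=\eps z$,
\[
  \omega=\eps K^{-1}z+\cO(\eps^2|z|^2)=\frac\eps2z+\cO(\eps|e|+\eps^2|z|^2).
\]
The point $\tilde\vt:=y+J^\top(\omega-\eps\nu)$ lies on the same normal space, so $\Pi(\tilde\vt)=y$. By \eqref{eq:step} and $\nu=z+\cO(|z|^2+\alpha)$,
\begin{align*}
  \vt^+-\tilde\vt&=\eps Dp^\top a-\eps\big(J(\vt)-J\big)^\top\nu+\cO(\eps^2\alpha)\\
  &=\eps Dp^\top a-\frac{\eps^2}2\sum_{i,l}z_iz_l\nabla^2h_i\nabla h_l+\cO\big(\eps^2(|z||e|+|z|^3+\alpha)\big).
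\end{align*}
The double sum equals $\frac12\nabla K[zz^\top]$. On the segment from $\tilde\vt$ to $\vt^+$, we have $D\Pi=P+\cO(\eps(|z|+\alpha))$. This gives \eqref{eq:y}.

Next, expanding $h$ along the step,
\[
  z^+=z-K(\vt)\nu+\frac\eps2D^2h[J^\top z,J^\top z]+\cO(|z|^3+\alpha).
\]
Substitute $K(\vt)=K+\eps DK[J^\top K^{-1}z]+\cO(|z|^2)$ and $\nu=z+\frac12D^3\phi(\bar v)[z,z]+\cO(|z|^3+\alpha)$. This gives \eqref{eq:z} with
\[
  Q_y(z):=-\frac12K\,D^3\phi(\bar v)[z,z]-\eps\,DK[J^\top K^{-1}z]\,z+\frac\eps2D^2h[J^\top z,J^\top z].
\]
The coefficients involve at most two derivatives of $h$, so they are Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Fix $j$. Condition on an iterate $\vt_j$ satisfying the first three conditions, and on all perturbations after $\xi_j$. On the ball of radius $\eps r^{3/2}$ around $y_j$, we have $|z|=\cO(r^{3/2})$. By \eqref{eq:hess2}, the derivative of the update map there is $M+\cO(r^{3/2})$, where $M:=I-J(y_j)^\top J(y_j)$.

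At most $k$ eigenvalues of the symmetric matrix $M$ have modulus above $1$, and at least one has modulus above $1+r$. So some interval $(\ell,\ell+\frac r{2k})\subseteq[1+\frac r2,1+r]$ contains no modulus. Split $\R^d$ orthogonally into the eigenspaces above and below this gap, and write $g=g_++g_-$ accordingly.

Let $g$ be the difference of two trajectories which stay in the ball and share the later perturbations. If $|g_-|\le|g_+|$, then one step later the two components have norms
\[
  \text{at least }\ \Big(\ell+\frac r{2k}-Cr^{3/2}\Big)|g_+|
  \qquad\text{and at most }\ (\ell+Cr^{3/2})|g_+|,
\]
respectively. For small $\eta$, the inequality $|g_-|\le|g_+|$ is therefore preserved, and $|g_+|$ grows by a factor of at least $1+r/2$.

Consequently, the values of $\vt_{j+1}$ whose trajectories stay in the ball through time $j+H$ meet every line parallel to a fixed upper eigenvector in a set of diameter at most
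\[
  (1+r/2)^{1-H}\le\exp(-\eps^{-A-1}/4).
\]
The iterate $\vt_{j+1}$ is uniform on a ball of radius $\eps^{1/L}\sigma$. By Fubini's theorem, it falls in this set with probability at most
\[
  C\exp(-\eps^{-A-1}/4)\big/(\eps^{1/L}\sigma)\le\sigma^3.
\]
A union bound over $0\le j\le T$ completes the proof.
\end{proof}

\end{document}
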